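# On the Limits of Multivariate Singular Spectrum Analysis: Statistical and Computational Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Alomar and Shah analyzed multivariate singular spectrum analysis (mSSA) for $N$ time series of length $T$ driven by a few latent factors of Hankel rank $G$. For $N\le T$ they obtained a mean squared error of about $G/\sqrt{NT}$, and they asked for lower bounds. We determine, up to logarithms, how far their imputation rate can be improved. The answer depends on the computation available. For $G\le\sqrt T$, the minimax rate is $(1+G/N)/T$. Polynomial time achieves $(1+G/\sqrt N)/T$, which is optimal under the bipartite planted clique conjecture. In between, time $T^{O(D)}$ achieves $(1+G/\sqrt{ND})/T$, and we prove unconditionally that polynomial estimators of degree $D$ do no better. These last two bounds cover every Hankel rank and every rate of missing data. The algorithm needs neither balanced spectra nor separated frequencies. The unconditional lower bounds also apply to forecasting, and the gap persists under balanced spectra.

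## 1. Introduction

Time series with shared latent factors should be easier to estimate together than separately. The analysis of mSSA in [1] values this pooling at a factor $\sqrt N$. Counting parameters suggests a factor $N$. We show that the first value is the computational limit and the second is the statistical one.

**Setup.** There are latent series $f_1,\dots,f_N:\mathbb Z\to\mathbb R$. For each $n\in[N]$ and $t\in[T]$, independently with probability $\rho$, we see
$$X_n(t)=f_n(t)+\eta_n(t).$$
The noise is independent, centered and sub-Gaussian with parameter $\gamma\ge1$. The series are bounded combinations of $R$ factors, each of Hankel rank at most $G$ (see Section 3). Throughout, $T\ge8$, $2\le G\le T$ and $R\le N$. We write
$$\sigma^2=\gamma^2/\rho,\qquad J=\lceil\log_2(NT)\rceil .$$

**Goal.** We seek the smallest mean squared error attainable with a given amount of computation, treating $R$ as a constant. The answer is expressed through
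$$\Psi_D=\frac{\sigma^2}{NT}\Big(N+G+\sqrt N\,\min\Big\{\frac{G}{\sqrt D},\sqrt T\Big\}\Big),\qquad \Psi_\infty=\frac{\sigma^2(N+G)}{NT}.$$
The integer $D\ge1$ measures computation. Note that $\Psi_N\le2\Psi_\infty$.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. The matrix $Y_B$ consists of the columns of $Y$ indexed by $B$. The map $\operatorname{off}(\cdot)$ sets the diagonal of a matrix to zero. The letters $c,C$ denote positive absolute constants.

### 1.1 Fourier Peeling

We first describe the estimator that matches our lower bounds. Its inputs are the data and $R,G,\rho,D$. Set $s=224RGJ^2$ and $Q=8RJ$.

**Windows.** Take the interval $[T]$, together with its first $2^i$ points and its last $2^i$ points for each $2^i\le T$. A *window* is any of these intervals whose length $m$ is at least $8J/\rho$. Relabel its points $1,\dots,m$, and call $[m/4,3m/4]$ its *core*. Define the taper
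$$h(t)=\mathbb P\big\{\mathrm{Bin}\big(2J+1,\sin^2(\pi t/m)\big)>J\big\}.$$

**Imputation.** Perform the following steps on each window.

1. *Transform.* Replace missing values by zero and multiply the data by $h(t)/\rho$. Apply the unitary discrete Fourier transform $\Phi$ to each series. Call the result $Y\in\mathbb C^{N\times m}$. If $m\le(Q+2)s$, set $A=\emptyset$ and go to step 5.
2. *Screen.* Let $A$ index all columns except the $2s$ of largest norm.
3. *Debias.* By semidefinite programming, find a Hermitian $H$ that minimizes, to additive accuracy 1,
$$\beta_1=\|Y_A^*Y_A-H\|+s\sqrt{J/D}\,\|H\|_{\max}.$$
4. *Peel.* Repeat $Q$ times. Form two kinds of *probes* in $\mathbb C^A$:
   - $H_{AA}w$, where $w$ is any sum of at most $D$ vectors $\zeta e_j$ with $j\in A$ and $\zeta\in\{\pm1,\pm \mathrm i\}$;
   - $Y_A^*x$, where $x$ is a standard basis vector or a top unit eigenvector of $\operatorname{off}(Y_AY_A^*)$.

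   Each probe nominates its $s$ coordinates of largest modulus. Remove from $A$ the nominated set $B$ with the largest $\|Y_B\|$.
5. *Truncate.* Set the columns in $A$ to zero and take the best rank-$R$ approximation. Invert $\Phi$, divide by $h$ on the core, take real parts, and clip to $[-1,1]$.

Each time point takes its estimate from one core containing it, fixed in advance. Points in no core are estimated by zero.

### 1.2 Our Contributions

The table compares imputation errors for fixed $R$ and $\gamma$, with $N\le T$ and $G\le\sqrt T$. Logarithms are omitted.

| Method | Error | Matching lower bound |
|---|---|---|
| mSSA [1], balanced spectra | $G/(\rho^4\sqrt{NT})$ | |
| One series at a time [14], $\rho=1$, Gaussian noise | $G/T$ | |
| Fourier peeling, polynomial time | $(1+G/\sqrt N)/(\rho T)$ | Theorems 4.2 and 4.3 |
| Fourier peeling, time $T^{O(D)}$, $D\le N$ | $(1+G/\sqrt{ND})/(\rho T)$ | Theorem 4.2 |
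| Fourier peeling, unlimited time | $(1+G/N)/(\rho T)$ | Theorem 4.1 |

**Where the gap comes from.** A frequency shared by all series occupies one column of $Y$. The noise energy in a column fluctuates by about $\sigma^2\sqrt N$. Weaker frequencies are easy to find once the spatial loadings are known, and the loadings are easy to find once the frequencies are known. Guessing $D$ frequencies breaks this circle down to energy $\sigma^2\sqrt{N/D}$.

**Summary of contributions.**

1. We find the minimax imputation rate of the spatio-temporal factor model.
2. We give computational lower bounds that exceed this rate when $N\ll T$ and $\sqrt N\ll G\ll\sqrt{NT}$. The ratio reaches $\sqrt N$ when $N\le G\le\sqrt T$.
3. We match these bounds for every $D$, allowing missing data, unequal noise variances and approximate Hankel rank.

## 2. Related Work

**mSSA and tSSA.** The model is from [1]. A remark in Section 4.2 of that paper uses constant series to suggest a lower bound of $1/T$, and leaves formal lower bounds open. The paper also raises the question of statistical and computational trade-offs in connection with its tensor variant, tSSA.

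**A single series.** Ostrovskii [14], building on [9], denoises a fully observed recurrence of order $G$ in Gaussian noise at the near-minimax rate $\tilde O(G/T)$, in polynomial time. Iosevich [11] compares Hankel truncation with sparse Fourier approximation. Cai, Chen, Shao and Wang [5] give a fixed basis in which sums of $G$ harmonics are approximately sparse, with sparsity polynomial in the inverse accuracy. We need polylogarithmic dependence on the accuracy, which Proposition 3.1 provides. Its proof uses the Christoffel filter of [14, Proposition 2.1]. Powers of reproducing filters and geometrically shrinking windows also come from this line of work.

**Sparse PCA.** With complete data, white Gaussian noise and frequencies on the Fourier grid, our problem is one of sparse low-rank denoising [18]. Trade-offs between time and signal strength in sparse PCA are due to Ding, Kunisky, Wein and Bandeira [6] and to Holtzman, Soffer and Vilenchik [10]. These are the closest precedents for our results.

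Those works treat a spiked Gaussian model. Here the frequencies are arbitrary, the signal strengths are unrestricted, and the noise is correlated across Fourier columns. Hardness in the Gaussian model also does not by itself give hardness when most entries are missing.

**Borrowed techniques.** Step 2 is diagonal thresholding [12]. Step 4 uses diagonal deletion [7] and Maurey's sampling argument, applied algorithmically as in [2]. The low-degree estimation framework is that of Schramm and Wein [16], and our moment calculation follows the pattern of [6]. The reduction uses Gaussianization and Gaussian cloning from [13, 4].

## 3. Model

We use the assumptions of [1], rescaled so that $|f_n(t)|\le1$.

**Property 1.** We have $f_n(t)=\sum_{r=1}^RU_{nr}W_r(t)$, where $|U_{nr}|\le1/R$ and $|W_r(t)|\le1$ for $t\in[T]$.

**Property 2.** For each $r$, every square Hankel matrix $(W_r(i+j-1))_{i,j}$ is entrywise within $\epsilon$ of a matrix of rank at most $G$.

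**Property 3.** The $\eta_n(t)$ are independent of each other and of the observation pattern. They are centered and satisfy $\|\eta_n(t)\|_{\psi_2}\le\gamma$.

Let $\mathcal M(R,G,\epsilon)$ be the class of signals with Properties 1 and 2. An *instance* is such a signal together with noise laws satisfying Property 3. A *prior* is a distribution on instances.

**The model implies sparsity on each window.** The following result connects Hankel rank to sparse PCA.

**Proposition 3.1.** Let $f\in\mathcal M(R,G,\epsilon)$. Let $F$ be its $N\times m$ matrix on a window, and put $\Theta=F\operatorname{diag}(h)\Phi$. Then $\operatorname{rank}\Theta\le R$, and there is a set $S$ of at most $s$ columns with
$$\|\Theta_{S^c}\|_F^2\le\Delta:=Nm\,(J\epsilon+2^{1-J})^2 .$$

The proof is in Appendix A.

## 4. Main Results

As in [1], the imputation error is
$$\mathsf{ImpErr}=\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\mathbb E\big(\hat f_n(t)-f_n(t)\big)^2 .$$

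### 4.1 Assumptions on Computation

An estimator has *degree $D$* if, for each observation pattern, it is a polynomial of degree at most $D$ in the observed values. Its coefficients may depend arbitrarily on the pattern and on the prior. Degree $D$ is a common proxy for running time $T^{\tilde O(D)}$ [6, 16].

To treat all polynomial-time algorithms we use the following hypothesis [3, Conjecture 2.3]. Arithmetic operations and Gaussian samples have unit cost.

**Bipartite planted clique conjecture.** Let $N$ and $M$ be polynomially related, with $k=o(\sqrt N)$ and $g=o(\sqrt M)$. Consider a uniformly random $N\times M$ binary matrix, and the same matrix with a uniformly random $k\times g$ submatrix set to one. No randomized polynomial-time test distinguishes them with error tending to zero.

### 4.2 Lower Bounds for Imputation and Forecasting

In the next two theorems the estimator may use all observations up to time $2T$, and the bound holds at every single entry. They therefore apply to imputation, in-sample forecasting, and out-of-sample forecasting over a horizon $T_1\le T$.

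**Theorem 4.1 (All estimators).** There is a prior on $\mathcal M(1,G,0)$, with $\mathcal N(0,\gamma^2/4)$ noise, under which every estimator satisfies
$$\mathbb E\big(\hat f_n(t)-f_n(t)\big)^2\ge c\min\{1,\Psi_\infty\}\qquad\text{for all }n\in[N],\ t\in\mathbb Z .$$

**Theorem 4.2 (Degree $D$).** For every $D\ge1$ there is a prior on $\mathcal M(1,G,0)$ under which every estimator of degree $D$ satisfies
$$\mathbb E\big(\hat f_n(t)-f_n(t)\big)^2\ge c\min\{1/J,\Psi_D\}\qquad\text{for all }n\in[N],\ t\in\mathbb Z .$$

**Theorem 4.3 (Polynomial time).** Assume the bipartite planted clique conjecture. Fix $\alpha_1,\delta>0$, $\alpha_2\in(0,1]$ and $\alpha_3\ge0$. Let $N=\lceil T^{\alpha_1}\rceil$, $G=\lceil T^{\alpha_2}\rceil$, $\gamma=T^{\alpha_3}$ and $\rho=1$, with $\mathcal N(0,\gamma^2/4)$ noise. No randomized polynomial-time algorithm achieves
$$\mathsf{ImpErr}\le T^{-\delta}\min\{1,\Psi_1\}$$
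throughout $\mathcal M(1,G,0)$ for all large $T$.

The proofs are in Appendices D, E and F.

### 4.3 A Matching Upper Bound

**Theorem 4.4 (Imputation).** Let Properties 1–3 hold. For every $D\ge1$, Fourier peeling runs in time $(5T)^D(NTD)^{O(1)}$ and satisfies
$$\mathsf{ImpErr}\le CR^3J^{10}\,(\Psi_D+\epsilon^2).$$

The proof is in Appendix C. Fix $R$, let $\epsilon=0$, and ignore logarithms. Three consequences follow.

- Taking $D=N$ shows that the minimax rate is $\min\{1,\Psi_\infty\}$.
- For $G\le\sqrt N$, polynomial time attains the minimax rate $\sigma^2/T$. The same holds for fixed $G$ and every $N$. So the three regimes in which [1] compares mSSA, tSSA and matrix estimation reflect those methods, rather than the difficulty of the model.
- For $\sqrt T\le G\le\sqrt{NT}$, we have $\Psi_1\asymp\sigma^2/\sqrt{\min(N,T)T}$. The rate that [1] proves for fixed $G$ is thus the optimal polynomial-time rate, in the sense of Theorem 4.3, for this much larger class.

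### 4.4 Balanced Spectra Do Not Close the Gap

Properties 4–6 of [1] require balanced spectra in and out of sample, and a subspace inclusion. The gap remains for estimators that only need to handle such signals and the zero signal.

**Corollary 4.5.** Let $N\le T$, and let $L=\sqrt{NT}\ge8$ be an integer dividing $T$. Suppose that $G\le\sqrt L$, $\gamma=1$ and
$$128J/N\le\rho T\le cG/\sqrt{ND}.$$
There is a prior on $\mathcal M(1,G,0)$ with the following properties.

1. With probability $1/2$, $f=0$. Otherwise $8\sqrt J\,f$ satisfies Properties 4–6 of [1], with $T_1=T$ and balance constant $1/\sqrt2$.
2. At every entry, every estimator of degree $D$ has at least half the error of the zero estimator, whose error is $1/(256J)$.

For example, take $T=N^3$ and $G=N$. By Theorem 4.4, polylogarithmically many observations per series give vanishing relative error. Estimators of degree $D$ still fail with $c\sqrt{N/D}$ observations per series.

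## 5. Conclusion

In the rate of mSSA, the factor $\sqrt T$ can be raised to $T$, and the dependence $\rho^{-4}$ can be reduced to $\rho^{-1}$, in polynomial time. What remains is a floor of $1/(\rho T)$ and the factor $\sqrt N$, which is a computational barrier.

Some questions remain open. We have not optimized the powers of $R$ and $J$, and we give no matching upper bound for forecasting. For $\rho<1$ or growing $D$, hardness is proved only for polynomial estimators. Its agreement with Theorem 4.4 uses the conventional, unproved correspondence between degree and running time.

## Appendix A. Proof of Proposition 3.1

**The taper.** Put $p=\sin^2(\pi t/m)$. The taper is a polynomial of degree $2J+1$ in $p$, so it has at most $4J+3$ nonzero Fourier coefficients on $\mathbb Z_m$. On the core, $p\ge1/2$ and hence $h\ge1/2$.

Let $\partial$ be the set of points within cyclic distance $m/8$ of $0$. On $\partial$ we have $p\le1/2$, so
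$$h(t)\le\big(4p(1-p)\big)^J=\sin^{2J}(2\pi t/m)\le2^{-J}.$$

**A filter for one factor.** Let $x\in\mathbb R^m$ be the restriction of $W_r$ to the window. Put $\ell=\lfloor m/(8J)\rfloor\ge m/(16J)$. Define $E_tx=(x(t),\dots,x(t+\ell-1))$, with indices modulo $m$. Then $\sum_{t=1}^mE_t^*E_t=\ell I$.

Take the rank-$G$ approximant of the $T\times T$ Hankel matrix of $W_r$ and keep its first $\ell$ rows. Let $\Pi$ be the orthogonal projector onto the column space of this submatrix. For $t\le m-\ell+1$, the vector $E_tx$ is the top of a column of the Hankel matrix. Hence
$$\|(I-\Pi)E_tx\|\le\epsilon\sqrt\ell .\tag{1}$$

Set $K=\ell^{-1}\sum_{t=1}^mE_t^*\Pi E_t$. This matrix is circulant, satisfies $0\preceq K\preceq I$, and has trace at most $Gm/\ell\le16GJ$. So at most $32GJ$ Fourier modes have eigenvalue above $1/2$. Let $y$ be the projection of $K^Jx$ onto these modes. Then
$$\|K^Jx-y\|\le2^{-J}\sqrt m .\tag{2}$$

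**The filter nearly reproduces $x$.** Write $(I-K)x=\ell^{-1}\sum_tE_t^*(I-\Pi)E_tx=v+b$, where $v$ collects the terms with $t\le m-\ell+1$. By (1) and $\sum_tE_t^*E_t=\ell I$, we have $\|v\|\le\epsilon\sqrt m$.

The vector $b$ is supported within distance $\ell$ of $0$, and $K$ enlarges supports by at most $\ell$. Thus $K^jb$ is supported in $\partial$ for $j<J$. Since
$$x-K^Jx=\sum_{j=0}^{J-1}K^j(v+b),$$
the part of $x-K^Jx$ outside $\partial$ has norm at most $J\epsilon\sqrt m$. On $\partial$, use $h\le2^{-J}$ and $\|x-K^Jx\|\le\sqrt m$. Together with (2), this gives
$$\|hx-hy\|\le(J\epsilon+2^{1-J})\sqrt m .$$

The vector $hy$ has at most $32GJ(4J+3)\le224GJ^2$ nonzero Fourier coefficients. Let $S$ be the union of these supports over $r\in[R]$. The tail bound follows from $\sum_r|U_{nr}|\le1$. The rank bound follows from Property 1. ∎

## Appendix B. Helper Lemmas

We use two published inequalities.

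**Lemma B.1** ([15]; see [8, Lemma 12.36]). Let $x_1,\dots,x_N\in\mathbb C^m$ have entries of modulus at most $K$, and let $\varepsilon_n$ be independent uniform signs. Write $\|M\|_{(k)}=\max_{|B|\le k}\|M_{BB}\|$. Then
$$\mathbb E\Big\|\sum_n\varepsilon_nx_nx_n^*\Big\|_{(k)}\le CK\sqrt k\,\log^2(2Nm)\,\Big\|\sum_nx_nx_n^*\Big\|_{(k)}^{1/2}.$$

**Lemma B.2** ([17]). For independent centered symmetric $N\times N$ matrices $V_t$,
$$\mathbb E\Big\|\sum_tV_t\Big\|\le C\sqrt{\log(2N)}\,\Big\|\sum_t\mathbb EV_t^2\Big\|^{1/2}+C\log(2N)\big(\mathbb E\max_t\|V_t\|^2\big)^{1/2}.$$

Fix a window, with $\Theta,S,\Delta$ as in Proposition 3.1. Then $Y=\Theta+\Xi$, where $\Xi=Z\Phi$ and $Z$ is real with independent centered entries. Denote the columns of $Y,\Theta,\Xi$ by $y_j,\theta_j,\xi_j$. Put $\Sigma=\mathbb E\,\Xi^*\Xi$ and, with $0/0=0$,
$$\omega=\|\Xi^*\Xi-\Sigma\|_{\max}+2\max_{i,j}\frac{|\langle\theta_i,\xi_j\rangle|^2}{\|\theta_i\|^2},$$
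$$\Lambda=\max_{|B|\le(Q+2)s}\|\Xi_B\|^2,\qquad\beta_2=\|\operatorname{off}(ZZ^\top)\|+\|\Theta_{S^c}\Xi_{S^c}^*\| .$$

**Lemma B.3.** The matrix $\Sigma$ has constant diagonal and norm at most $CN\sigma^2$. Moreover,
$$\mathbb E\omega\le C\sigma^2\sqrt NJ^3,\qquad\mathbb E\Lambda\le C\sigma^2(N+QsJ^6),$$
$$\mathbb E\beta_2\le C\sigma^2J^3\big(N+\sqrt{NT}+1/\rho\big)+C\Delta .$$

*Proof.* For $q\ge2$ we have $\mathbb E|Z_{nt}|^q\le\rho\,(C\gamma\sqrt q/\rho)^q$. In particular $\mathbb EZ_{nt}^2\le C\sigma^2$. The claims about $\Sigma$ follow from $\Sigma=\Phi^*\operatorname{diag}(\sum_n\mathbb EZ_{nt}^2)\Phi$.

Consider a linear form in $Z$ whose coefficients have Euclidean norm at most 1 and moduli at most $m^{-1/2}$. By the moment form of Bernstein's inequality and $\rho m\ge1$, its sub-exponential norm is at most
$$C\big(\sigma+\gamma/(\rho\sqrt m)\big)\le C\sigma .$$
This applies to each $\Xi_{nj}$ and each $\langle\theta_i,\xi_j\rangle/\|\theta_i\|$. The maximum of all these variables therefore has second moment at most $C\sigma^2J^2$.

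*Bounding $\omega$.* Each entry of $\Xi^*\Xi-\Sigma$ is a sum of $N$ independent centered variables of $L^q$ norm at most $C\sigma^2q^2$. By the Marcinkiewicz–Zygmund inequality, its $L^q$ norm is at most $C\sigma^2\sqrt Nq^{5/2}$. For $q=2J$, taking the maximum over the $m^2$ entries costs only a constant factor.

*Bounding $\Lambda$.* The rows of $\Xi$ are independent. Symmetrization, Lemma B.1 and Cauchy–Schwarz give
$$\mathbb E\Lambda\le\|\Sigma\|+C\sqrt{Qs}\,J^2\big(\mathbb E\|\Xi\|_{\max}^2\big)^{1/2}(\mathbb E\Lambda)^{1/2}.$$
Solving for $\mathbb E\Lambda$ gives the claim.

*Bounding $\beta_2$.* Let $z_t$ be the columns of $Z$, and put $V_t=\operatorname{off}(z_tz_t^\top)$. Then $\mathbb EV_t^2$ is diagonal with entries at most $CN\sigma^4$. If $n_t\sim\mathrm{Bin}(N,\rho)$ counts the observations at time $t$, then
$$\|V_t\|\le\|z_t\|^2\le2N+2\rho^{-2}n_t\max_n\big(f_n(t)+\eta_n(t)\big)^2 .$$
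The counts are independent of the noise, and $\mathbb E\max_tn_t^2\le C(\rho N+J)^2$. Hence $(\mathbb E\max_t\|V_t\|^2)^{1/2}\le C\sigma^2(NJ+J^2/\rho)$. Lemma B.2 now bounds the first term of $\beta_2$.

For the second term, $\mathbb E\|\Theta_{S^c}\Xi_{S^c}^*\|_F^2\le CN\sigma^2\Delta$. Its expectation is therefore at most $C(N\sigma^2+\Delta)$. ∎

## Appendix C. Proof of Theorem 4.4

Each round uses at most $(5T)^D+N+1$ probes, which gives the running time. For the error, fix a window. In Steps 1–3 assume $m>(Q+2)s$.

**Step 1. Screening and debiasing.** Let $\kappa$ be the diagonal entry of $\Sigma$. By the definition of $\omega$,
$$\tfrac12\|\theta_j\|^2-\omega\le\|y_j\|^2-\kappa\le\tfrac32\|\theta_j\|^2+\omega .$$
At least $s$ screened columns lie outside $S$, so one of them has $\|\theta_j\|^2\le\Delta/s$. Comparing with this column, every $j$ that survives the screening satisfies $\|\theta_j\|^2\le3\Delta/s+4\omega$.

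It follows that $\|Y_A^*Y_A-\Sigma_{AA}\|_{\max}\le C(\omega+\Delta/s)$. The matrix $Y_A^*Y_A-\Sigma_{AA}$ is a candidate for $H$, so the value attained satisfies
$$\beta_1\le CN\sigma^2+C\sqrt{J/D}\,(s\omega+\Delta).\tag{3}$$

Put $\beta=\min\{\beta_1,\beta_2\}+\Lambda+\Delta$. Consider a round with current set $A$, and put $\alpha=\|\Theta_A\|^2$. We claim that, for a large absolute constant $C_0$,
$$\alpha\ge C_0\beta\quad\Longrightarrow\quad\text{some nominated }B\text{ has }\|Y_B\|\ge0.45\sqrt\alpha .\tag{4}$$

**Step 2. Proof of (4) when $\beta_1\le\beta_2$.** Let $B_0\subseteq A$ maximize $\lambda=\|Y_{B_0}\|^2$ among sets of size $s$. Then
$$\sqrt\lambda\ge\|Y_{A\cap S}\|\ge\sqrt\alpha-\sqrt\Delta-\sqrt\Lambda\ge0.9\sqrt\alpha .$$
Let $v$ be a top right singular vector of $Y_{B_0}$, extended by zeros to $A$. We have $\sum_j(|\Re v_j|+|\Im v_j|)\le\sqrt{2s}$. So $v$ is the mean of a random vector taking the values $0$ and $\sqrt{2s}\,\zeta e_j$.

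Average $D$ independent copies of this vector. By Hoeffding's inequality and a union bound, some realization $\bar w$ of the average satisfies
$$\|H_{AA}(\bar w-v)\|_{\max}\le C\sqrt{sJ/D}\,\|H\|_{\max}.$$
Passing to a principal submatrix does not increase the operator norm, so $\|Y_A^*Y_A-H_{AA}\|\le\beta_1$ in every round. Hence, on every set of $s$ coordinates, $H_{AA}\bar w$ and $Y_A^*Y_Av$ differ by at most $C\beta_1$ in Euclidean norm.

The first of these vectors is a positive multiple of a probe. The second has norm $\lambda$ on $B_0$. The set $B$ nominated by that probe therefore satisfies
$$\|Y_B\|\sqrt\lambda\ge\|Y_B^*Y_Av\|\ge\lambda-2C\beta_1 .$$
This gives (4).

**Step 3. Proof of (4) when $\beta_2<\beta_1$.** We have
$$\Xi_A\Xi_A^*=ZZ^\top-\Xi_{A^c}\Xi_{A^c}^*,$$
$$\Theta_A\Xi_A^*=\Theta_{A\cap S}\Xi_{A\cap S}^*+\Theta_{S^c}\Xi_{S^c}^*-\Theta_{A^c\setminus S}\Xi_{A^c\setminus S}^* .$$
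Also $|A^c|\le(Q+2)s$ and $\|\operatorname{off}(\cdot)\|\le2\|\cdot\|$. Therefore
$$\|\operatorname{off}(Y_AY_A^*)-\operatorname{off}(\Theta_A\Theta_A^*)\|\le4\big(\sqrt{\alpha\Lambda}+\beta_2+\sqrt{\Delta\Lambda}\big)+2\Lambda\le\alpha/8 .$$

If some row of $\Theta_A$ has squared norm at least $\alpha/4$, let $x$ be the corresponding basis vector. Otherwise, the top eigenvalue of $\operatorname{off}(Y_AY_A^*)$ is at least $5\alpha/8$. Its eigenvector $x$ then satisfies
$$\|\Theta_A^*x\|^2\ge x^*\operatorname{off}(\Theta_A\Theta_A^*)x\ge\alpha/2 .$$
In either case, the set $B$ nominated by $Y_A^*x$ has
$$\|Y_B\|\ge\|Y_B^*x\|\ge\|Y_{A\cap S}^*x\|\ge\tfrac12\sqrt\alpha-\sqrt\Delta-\sqrt\Lambda .$$
This gives (4).

**Step 4. The error on one window.** Suppose $\alpha\ge C_0\beta$ in some round. By (4), the removed set $B$ satisfies
$$\|\Theta_B\|_F^2\ge\big(0.45\sqrt\alpha-\sqrt\Lambda\big)^2\ge\alpha/8\ge\|\Theta_A\|_F^2/(8R).$$
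If this happens in all $Q$ rounds, the final set has $\|\Theta_A\|_F^2\le NTe^{-J}\le1$. Otherwise $\|\Theta_A\|_F^2\le C_0R\beta$ from some round onward.

The rank-$R$ truncation of $Y_{A^c}$ differs from $\Theta_{A^c}$ by a matrix of rank at most $2R$ and norm at most $2\sqrt\Lambda$. So the estimate of $\Theta$ has squared Frobenius error at most
$$1+C_0R\beta+8R\Lambda .$$
If $m\le(Q+2)s$, the error is at most $8R\Lambda$. Division by $h$ on the core costs a factor of at most 4. Taking real parts and clipping do not increase the error.

By (3) and Lemma B.3, the expected squared error on the core is at most
$$CR^3J^9\sigma^2\Big(N+G+\min\big\{G\sqrt{N/D},\ \sqrt{NT}+1/\rho\big\}\Big)+CR\sqrt J\,\Delta .\tag{5}$$

**Step 5. Summing over windows.** There are at most $2J+1$ windows, of total length at most $5T$. Their values of $\Delta$ sum to at most $10NTJ^2\epsilon^2+CJ$.

The cores miss at most $16J/\rho$ time points. This is trivial if $T\le16J/\rho$. Otherwise, the cores of consecutive dyadic windows overlap, and the longest ones meet the core of $[T]$. Only the outer quarters of the two shortest windows are missed. The missed points contribute at most $16NJ\sigma^2$ to the squared error.

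If $1/\rho\le\sqrt{NT}$, or if $G/\sqrt D\le\sqrt T$, summing (5) proves the theorem. In the remaining case $\Psi_D\ge1$, while clipping ensures $\mathsf{ImpErr}\le4$. ∎

## Appendix D. Proof of Theorem 4.1

Let $\varepsilon_i$ be independent uniform signs. Consider the two priors
$$f_n(t)=a\varepsilon_n\qquad\text{and}\qquad f_n(t)=a\varepsilon_{t\bmod G}.$$
The first is the example suggested in [1]. Both lie in $\mathcal M(1,G,0)$ for $a\le1$, because their Hankel matrices have at most $G$ distinct rows. The noise $\mathcal N(0,\gamma^2/4)$ satisfies Property 3.

Each sign affects at most $\nu$ entries of $[N]\times[2T]$, where $\nu=2T$ for the first prior and $\nu=3NT/G$ for the second. Take $a^2=\min\{1,\sigma^2/(16\nu)\}$.

Fix an entry, and reveal every sign except the one that determines it. The two remaining laws have Kullback–Leibler divergence at most $8a^2\nu/\sigma^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Since $(z-a)^2+(z+a)^2\ge2a^2$ for all $z$, the Bayes risk is at least $a^2/2$. Choose the prior with the larger $a$. ∎

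## Appendix E. Proofs of Theorem 4.2 and Corollary 4.5

**The prior.** Let $P\ge\max\{8,G\}$ divide $T$. Put
$$M=\lceil P/2\rceil-1,\qquad g=\min\{\lfloor G/2\rfloor,M\},\qquad b=\lfloor M/g\rfloor .$$
Then $g\ge G/3$ and $gb\ge3P/16$. Fix $g$ disjoint subsets of $[M]$, each of size $b$. Independently draw $k_i$ uniformly from the $i$-th subset and $\varphi_i$ uniformly from $[0,2\pi)$. Set
$$V(t)=g^{-1/2}\sum_{i=1}^g\cos(2\pi k_it/P+\varphi_i).$$
This series has Hankel rank at most $2g\le G$, and mean square $1/2$ over a period. By Hoeffding's inequality, the event $\max_t|V(t)|\le2\sqrt J$ has probability at least $1-2Pe^{-2J}\ge1/2$. Condition on this event, which is invariant under time shifts.

Let $\mathcal P$ be the law of $f_n(t)=au_nV(t)$, where the $u_n$ are independent uniform signs and
$$a^2=\min\Big\{\frac1{64J},\ \frac{\sigma^2g}{8T\sqrt{N(g/b+D)}}\Big\}.\tag{6}$$
The second term in (6) is at least $c\,\sigma^2\min\{G/\sqrt D,\sqrt P\}/(\sqrt NT)$.

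Our prior takes $f=0$ or $f\sim\mathcal P$, each with probability $1/2$. Given $f$, the variables $X_n(t)\in\{\pm\gamma/2\}$ are independent with means $f_n(t)$. Since $|f|\le1/4$, the noise is bounded by $3\gamma/4$ and satisfies Property 3.

**Lemma E.1.** Under this prior, every degree-$D$ estimator of any entry has mean squared error at least $\frac14\big(a^2-\sigma^2/(NT)\big)$.

*Proof.* Let $e$ be the target entry and $\Omega\subseteq[N]\times[2T]$ the observation pattern. Put $x=2X/\gamma$. For a set $A$ of entries, write $x^A$ and $f^A$ for the products over $A$. The estimator has the form
$$\hat f=\sum_{A\subseteq\Omega,\ |A|\le D}c_A(\Omega)\,x^A .$$
When $f=0$ the monomials are orthonormal, so the error is $q^2:=\mathbb E_\Omega\sum_Ac_A(\Omega)^2$.

In general, $\mathbb E[x^A\mid f]=(2/\gamma)^{|A|}f^A$ and $\mathbb P(A\subseteq\Omega)=\rho^{|A|}$. By Cauchy–Schwarz, $\mathbb E_{\mathcal P}[\hat ff_e]\le q\sqrt{\mathcal K}$, where
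$$\mathcal K=\sum_{|A|\le D}(4/\sigma^2)^{|A|}\big(\mathbb E_{\mathcal P}[f_ef^A]\big)^2 .$$
Since $\mathbb E_{\mathcal P}f_e^2=a^2/2$, the error under the prior is at least
$$\tfrac12q^2+\tfrac12\big(a^2/2-2q\sqrt{\mathcal K}\big)\ge a^2/4-\mathcal K/2 .\tag{7}$$

To bound $\mathcal K$, let $f,f'$ be independent draws from $\mathcal P$, and take inner products over $[N]\times[2T]$. Replace sets by ordered tuples and allow repetitions, which only adds squares. This gives
$$\mathcal K\le\sum_{d=0}^D\frac{(4/\sigma^2)^d}{d!}\,\mathbb E\big[f_ef_e'\langle f,f'\rangle^d\big]=\frac1{2NT}\sum_{d=0}^D\frac{(4/\sigma^2)^d}{d!}\,\mathbb E\langle f,f'\rangle^{d+1}.$$
The equality holds because $\mathcal P$ is invariant under time shifts and permutations of the series, and $P$ divides $2T$.

By orthogonality of the cosines,
$$\langle f,f'\rangle=\frac{a^2T}{g}\,\langle u,u'\rangle\,O,\qquad O=\sum_{i=1}^g\mathbf 1\{k_i=k_i'\}\cos(\varphi_i-\varphi_i').$$
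Odd moments vanish, and $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!\,N^j$.

Before conditioning, $O$ is a sum of $\nu\sim\mathrm{Bin}(g,1/b)$ independent symmetric variables bounded by 1. Also $\mathbb E\nu^j\le(g/b+j)^j$. Conditioning both draws costs a factor of at most 4, so
$$\mathbb EO^{2j}\le4\,(2j-1)!!\,(g/b+j)^j .$$

Put $y=\big(4a^2T/(g\sigma^2)\big)^2N(g/b+D)$. By (6), $y\le1/4$. Only terms with $d=2j-1\le D$ contribute, and $((2j-1)!!)^2\le(2j)!$. Hence
$$\mathcal K\le\frac{\sigma^2}{NT}\sum_{j\ge1}jy^j\le\frac{\sigma^2}{2NT}.$$
Substitute this in (7). ∎

**Proof of Theorem 4.2.** Take $P=T$. By (6),
$$\max\big\{a^2,\min\{1,\Psi_\infty\}\big\}\ge c\min\{1/J,\Psi_D\}.$$
If $a^2\le\min\{1,\Psi_\infty\}$, use the prior of Theorem 4.1. Otherwise $a^2>\Psi_\infty\ge2\sigma^2/(NT)$, and Lemma E.1 gives error at least $a^2/8$. ∎

**Proof of Corollary 4.5.** Take $P=L$. The upper bound on $\rho T$ gives $a^2=1/(64J)$, and the lower bound gives $\sigma^2/(NT)\le a^2/2$. By Lemma E.1 the error is at least $a^2/8$, while the zero estimator has error $a^2/4$.

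Every column of the stacked Page matrix of $f/a$ equals $\pm(V(1),\dots,V(L))^\top$. This matrix has rank one and singular value $\sqrt{NT/2}$. By periodicity, the out-of-sample Page matrix is the same matrix. Properties 4–6 of [1] follow. ∎

## Appendix F. Proof of Theorem 4.3

Suppose such an algorithm exists, and put $\psi=\min\{1,\Psi_1\}$. Theorem 4.1 forces $\Psi_\infty\le CT^{-\delta}\psi$ for large $T$. Therefore
$$cT^\delta\le NT\psi/\gamma^2\le2\sqrt N\min\{G,\sqrt T\}.\tag{8}$$
We will solve the planted problem with
$$M=\lceil T/2\rceil-1,\qquad k=\lfloor\sqrt N/J\rfloor,\qquad g=\lfloor\min\{G,\sqrt T\}/J\rfloor .$$
Define $\mu>0$ by $\gamma^2\mu^2kg/8=NT\psi/J^5$. By (8), $\mu^2\le64/J^3$.

**From bits to Gaussians.** Let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. Replace each 1 by a draw from $\phi_\mu$. Replace each 0 by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$. Rejection sampling from $\phi_0$ produces the latter with acceptance probability at least $1/2$, so $J^2$ attempts per entry suffice with probability $1-o(1)$.

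A uniform bit is mapped to a law whose total variation distance from $\phi_0$ is at most
$$\int(\phi_\mu-2\phi_0)_+\le e^{-cJ^3}.$$
Up to total variation $o(1)$, we obtain a standard Gaussian matrix, with $\mu$ added on the planted submatrix if there is one.

**From a matrix to time series.** Append $T-M$ standard Gaussian columns. Multiply all rows and columns by independent uniform signs, and call the result $B$.

Let $O_1$ be the orthogonal $N\times N$ discrete cosine matrix, whose entries are at most $\sqrt{2/N}$ in modulus. Let $O_2$ be an orthogonal $T\times T$ matrix whose $j$-th column is $(\sqrt{2/T}\cos(2\pi jt/T))_t$ for $j\le M$. Set
$$X=(\gamma/\sqrt8)\,O_1BO_2^\top .$$
Then $X$ is a signal $F$ plus independent $\mathcal N(0,\gamma^2/8)$ noise. Without a planted submatrix, $F=0$.

With a planted submatrix, $F$ has rank one and $\|F\|_F^2=NT\psi/J^5$. Its time factor is a sum of $g$ cosines, so it has Hankel rank at most $2g\le G$. Hoeffding's inequality for the random signs gives, with probability $1-o(1)$,
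$$\|F\|_{\max}^2\le CJ^2\|F\|_F^2/(NT)\le1 .$$
On this event $F\in\mathcal M(1,G,0)$.

**The test.** Draw a fresh matrix $Z'$ of independent $\mathcal N(0,\gamma^2/8)$ entries, and put $X^\pm=X\pm Z'$. Given $F$, these are independent observations of $F$ with $\mathcal N(0,\gamma^2/4)$ noise. Run the algorithm on $X^+$ to obtain $\hat F$. Report "planted" if
$$\langle\hat F,X^-\rangle>J\gamma\|\hat F\|_F .$$

If $F=0$, this event has probability $o(1)$. In the planted case, Markov's inequality gives $\|\hat F-F\|_F\le\|F\|_F/2$ except with probability $4T^{-\delta}J^5+o(1)$. Then, by (8),
$$\langle\hat F,F\rangle/\|\hat F\|_F\ge\|F\|_F/2\ge c\gamma T^{\delta/2}J^{-5/2}.$$
So the test reports "planted" with probability $1-o(1)$. This contradicts the conjecture. ∎

## References

[1] A. Agarwal, A. Alomar and D. Shah. On multivariate singular spectrum analysis: tensor and matrix variants. arXiv:2006.13448.

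[2] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[3] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.

[4] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[5] D. Cai, X. Chen, X. Shao and Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

[6] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

[7] L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

[8] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[9] Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovsky. Adaptive recovery of signals by convex optimization. *COLT*, 2015.

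[10] G. Holtzman, A. Soffer and D. Vilenchik. A greedy anytime algorithm for sparse PCA. *COLT*, 2020.

[11] J. Iosevich. Fourier geometry and the effective rank of Hankel matrices. arXiv:2612.35941.

[12] I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.*, 2009.

[13] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

[14] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.

[15] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[16] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[17] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

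[18] D. Yang, Z. Ma and A. Buja. Rate optimal denoising of simultaneously sparse and low rank matrices. *J. Mach. Learn. Res.*, 2016.
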